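# On Learning Mixtures of Product States from a Near-optimal Number of Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $k$ product states on $n$ qudits has $O(n)$ parameters when $k$ and the local dimension are fixed. This suggests that about $n/\varepsilon^2$ copies should suffice to learn it in trace norm, but no efficient algorithm was known to achieve this. We give one, named MISO (MIxture Subspaces with One-tail corrections). It uses $\tilde O(n/\varepsilon^2)$ copies, runs in polynomial time, and returns a mixture of at most $k$ product states. The components may be mixed, non-commuting, arbitrarily close to one another, and arbitrarily light. Only single-qudit measurements in a constant number of adaptive rounds are needed. The analysis rests on a dimension-free inequality that bounds the trace norm of a combination of product states by its low-order moments. Lower bounds show that the copy count is optimal up to logarithmic factors, and that non-adaptive single-qudit measurements require $\tilde\Omega(n^2/\varepsilon^2)$ copies.

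## I. Introduction

Mixtures of product distributions are among the basic latent-variable models of learning theory [1]–[3]. Their quantum counterpart arises whenever many systems are prepared independently but share an unobserved classical cause. For example, a device may prepare each of its $n$ qubits separately while a common control field switches among $k$ settings from run to run. Its output is a mixture of $k$ product states.

This work asks whether such a state can be learned in polynomial time from essentially as few copies as its parameter count suggests. Existing methods do not answer the question. General hypothesis selection [4] takes exponential time on this class. The efficient algorithms of [5], [6] learn one product state. Even for classical mixtures, the assumption-free algorithms of [1], [2] have sample bounds whose exponent grows with $k$. The analogous question for bounded Gaussian location mixtures was posed in [7] and recently settled in [8].

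There are two main obstacles. First, without separation, $N$ copies locate the individual components only at the rate $(n/N)^{1/4}$, whereas the state must be found at the rate $(n/N)^{1/2}$. Second, a fixed local measurement can lose much of the information in a nearly pure state, so the problem does not reduce to a classical one. The main contributions are as follows.

- A polynomial-time proper learner, MISO, is developed for every fixed number of components and local dimension. It uses $\tilde O(n/\varepsilon^2)$ copies and makes no assumption on the components or their weights.
- A moment comparison inequality is proved. It bounds the trace norm of a combination of $K$ nearby product states by locally measurable moments of order below $K$, with no dependence on $n$.
- Two lower bounds are given. No measurement strategy improves the copy count by more than logarithmic factors. Non-adaptive local measurements lose a factor of nearly $n$.

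**Table I. Related works and copy comparisons** ($k$ and the local dimension are fixed)

| Method | States covered | Copies | Time |
|---|---|---|---|
| Feldman et al. [1] | classical bits | $(n/\varepsilon)^{O(k^3)}$ | polynomial |
| Chen and Moitra [2] | classical bits | $(n/\varepsilon)^{O(k^2)}$ | polynomial |
| Arulandhu et al. [6] | $k=1$, agnostic | $\mathrm{poly}(n/\varepsilon)$ | polynomial |
| Hypothesis selection [4] | all mixtures | $\mathrm{poly}(n/\varepsilon)$ | exponential |
| **MISO (Corollary 1)** | all mixtures | $\tilde O(n/\varepsilon^2)$ | polynomial |
| **Lower bound (Theorem 3)** | $k=1$ | $\Omega(n/\varepsilon^2)$ | any |
| **Non-adaptive local (Theorem 3)** | $k=1$ | $\tilde\Omega(n^2/\varepsilon^2)$ | any |

## II. Problem Formulation

### A. Preliminaries on States

There are $n\ge2$ sites, each with Hilbert space $\mathbb C^q$, $q\ge 2$. A state is a positive semidefinite operator of trace one. A product state has the form $\sigma=\sigma_1\otimes\cdots\otimes\sigma_n$, and $\sigma_B$ denotes its marginal on $B\subseteq[n]$. The trace norm is $\|\cdot\|_1$.

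**Additional notations.** For vectors, $|\cdot|_p$ is the $\ell_p$ norm, and squares, roots and quotients are entrywise. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $k$ and $q$, and $\tilde O$ also hides powers of $\log(n/\varepsilon)$. The constants $C_0,C_1,\dots$ are sufficiently large and depend only on $k,q$. Running time counts real arithmetic operations, with eigendecomposition treated as a polynomial-time primitive.

### B. The Learning Problem

The learner knows $k$ and receives copies of

$$\rho=\sum_{j=1}^k\pi_j\rho_j ,$$

where $\pi$ is an unknown probability vector and the $\rho_j$ are unknown product states. It must output a mixture $\hat\rho$ of at most $k$ product states such that $\|\hat\rho-\rho\|_1\le\varepsilon$ with probability at least $0.9$. We regard each copy as carrying a hidden label $j\sim\pi$.

## III. The MISO Algorithm

MISO grows a binary tree with at most $2k-1$ nodes. Each internal node holds a threshold rule that routes measured copies to its children, so that distant components reach different leaves. Phase A estimates subspaces at every node. Phase B fits the mixture at each leaf by convex programming.

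Copies are measured in batches of size $N$, and $L:=\ln N$. A node first counts the copies routed to it in one batch. Let $\hat W$ be this count divided by $N$, and let $N'$ be half the count, rounded down. If $N'<C_0nL^2$, the node is dropped. Otherwise it uses the first $N'$ routed copies of each of its later batches, and sets

$$\delta:=L\sqrt{n/N'}.$$

### A. Measurements and Coordinates

The *frame* of orthonormal vectors $\phi_1,\dots,\phi_r$ consists of the $r^2$ projectors onto

$$\phi_a,\qquad (\phi_a+\phi_b)/\sqrt2,\qquad (\phi_a+\mathrm i\phi_b)/\sqrt2\qquad(a<b).$$

Each site has $2k$ *slots*, each holding $q^2$ projectors that are initially zero. To measure a copy, every site independently picks one stored projector $\Pi$, each with probability $\gamma=1/(2kq^2)$, and measures $\{\Pi,I-\Pi\}$. The outcome $\Pi$ is a *click*. One slot is scratch space. Every other slot belongs to one node and is written only once. Thus the statistics used by a routing rule keep the same law in all later batches.

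**Reference state.** A node spends $q$ batches on the following procedure, at all sites in parallel. In batch $a$, the scratch slot holds the frame of an orthonormal basis of $H_a=\{\phi_1,\dots,\phi_{a-1}\}^\perp$. Linear inversion of the click frequencies gives a Hermitian estimate $Z_a$ of the site's marginal compressed to $H_a$. Let $\phi_a$ be a top eigenvector of $Z_a$, and let $\ell_a$ be its eigenvalue plus $1/n$. At site $i$, set

$$\lambda_a=\frac{\ell_a}{\sum_b\ell_b},\qquad M_i=\sum_a\lambda_a|\phi_a\rangle\langle\phi_a|.$$

The reference state is $M=\bigotimes_iM_i$. The frame of $\phi_1,\dots,\phi_q$ is written into the node's slot.

**Coordinates.** At each site, use this frame without the projector onto $\phi_1$. This gives $D=(q^2-1)n$ coordinates $\alpha$. A copy produces a click vector $x\in\{0,1\}^D$ with at most one nonzero entry per site.

Under a product state $\sigma$, the sites are independent and $x$ has mean $p(\sigma)_\alpha=\gamma\operatorname{tr}(\Pi_\alpha\sigma_i)$. Put $m=p(M)$ and call $y=p(\sigma)-m$ the *displacement* of $\sigma$. For any $y\in\mathbb R^D$, let $u_i(y)$ be the unique traceless Hermitian operator with $\gamma\operatorname{tr}(\Pi_\alpha u_i(y))=y_\alpha$ at site $i$. Then $\sigma_i=M_i+u_i(y)$.

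**Tests.** Define

$$\mathcal V=\{v:\ |v|_\infty\le1,\ \langle v^2,m\rangle\le1\},\qquad \|y\|=\max_{v\in\mathcal V}\langle v,y\rangle .$$

Let $\mathcal V(B)$ contain the tests in $\mathcal V$ supported on the sites in $B$. By convex duality,

$$\|y\|=\min_{y=y'+y''}\big(|y'|_1+|y''/\sqrt m|_2\big).\tag{1}$$

### B. Phase A: Estimating Low-dimensional Subspaces

From a fresh batch, form the empirical second moment $\hat\Sigma$ of $z=(x-m)/\sqrt m$. Its expectation is a matrix $AA^\top$ of rank at most $k$ plus an unknown block-diagonal matrix, with one block per site. The latter is removed by enumeration.

1. Choose a set $I$ of at most $k$ coordinates. For each coordinate $\alpha$ on a site that meets $I$, choose $\hat A_\alpha$ from a $\delta$-net of a ball of sufficiently large constant radius in $\mathbb R^k$.
2. For every other $\alpha$, choose $\hat A_\alpha=\sum_{l\in I}c_l\hat A_l$ with $|c_l|\le1$ to minimize $\max_{l\in I}|\langle\hat A_\alpha,\hat A_l\rangle-\hat\Sigma_{\alpha l}|$.
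3. Replace the diagonal blocks of $\hat\Sigma$ by those of $\hat A\hat A^\top$, obtaining $\hat\Lambda$. Take the span of its top $\min(k,D)$ eigenvectors and multiply it entrywise by $\sqrt m$.

The choices in step 1 produce a list $\mathcal L$ of $N^{O(k^2q^2)}$ subspaces.

### C. From Subspace Estimates to Tests and Splits

Let $k_2$ be the least power of two with $k_2\ge2k$. Fix a $2k$-wise independent uniform family $\mathcal H$ of maps $g:[n]\to[k_2]$. Polynomials over a field of characteristic two give one of size $O(n^{2k})$. The *blocks* are the sets $g^{-1}(t)$, together with $[n]$.

For $V,V'\in\mathcal L$ and a block $B$, view $\mathcal V(B)$ as a set of functionals on $V+V'$. Compute a 2-approximate barycentric spanner of this set, which takes a constant number of linear optimizations [9]. It consists of at most $2k$ *head tests* $v^{(l)}\in\mathcal V(B)$, linearly independent on $V+V'$, such that every $v\in\mathcal V(B)$ can be written as

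$$v=\sum_l a_lv^{(l)}+r,\qquad |a_l|\le2,\quad r\perp V+V',\quad r\in(4k+1)\mathcal V(B).\tag{2}$$

We call $r$ the *tail* of $v$. The head tests of $(V,V,[n])$ form coordinates on $V$, and (2) gives

$$\|h\|\le2\sum_l|\langle v^{(l)},h\rangle|\qquad(h\in V).\tag{3}$$

Let $\mathcal T$ contain all head tests and the test $v_0=\sqrt{m_0/m}$, where $m_0=\min\{1/D,\min_\alpha m_\alpha\}$. Draw a fresh *test batch* and apply two checks in order.

1. For each $v\in\mathcal T$, look for a gap longer than $4\theta_1$ between consecutive sample values of $\sqrt{\langle v^2,x\rangle}$, where $\theta_1=3\sqrt{C_1L}$.
2. If there is none, do the same for $\langle v,x\rangle$ with $\theta_2=C_2L$.

The first gap found splits the node, with its midpoint as threshold. If no gap is found, the node is a leaf.

### D. Phase B: Fitting Moments with at Most One Tail

Let $1\le s<2k$. Call $\mathbf v=(v_1,\dots,v_s)$ *tested* if there are $g\in\mathcal H$ and $V,V'\in\mathcal L$ such that every $v_t$ lies in $\mathcal V(g^{-1}(t))$, and all but at most one are head tests of $(V,V',g^{-1}(t))$. Let $\Phi^{\rm emp}(\mathbf v)$ be the average of $\prod_t\langle v_t,x-m\rangle$ over the test batch.

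For $k'=1,\dots,k$, enumerate:

- a subspace $V\in\mathcal L$;
- weights $\hat w_1,\dots,\hat w_{k'}\in[\delta,1]$ that are multiples of $\delta$ and satisfy $|\sum_j\hat w_j-1|\le k\delta$;
- vectors $\hat h_j\in V$ whose coordinates in (3) are multiples of $\sqrt\delta$ in $[-C_3L,C_3L]$.

For unknown $\hat e_j\in\mathbb R^D$, put

$$\hat\Phi(\mathbf v)=\sum_j\hat w_j\prod_t\langle v_t,\hat h_j+\hat e_j\rangle .$$

Let $\Phi^{\rm lin}$ be its part of degree at most one in the $\hat e_j$. Seek a solution of

$$\begin{aligned}
&M_i+u_i(\hat h_j+\hat e_j)\succeq0,\qquad \hat w_j\|\hat e_j\|^2\le C_3\delta &&\text{for all }i,j,\\
&|\Phi^{\rm lin}(\mathbf v)-\Phi^{\rm emp}(\mathbf v)|\le C_4L^{2k-1}\delta&&\text{for all tested }\mathbf v .
\end{aligned}\tag{4}$$

The supremum over the free argument of a tested tuple is a norm. Hence (4) has polynomially many convex constraints. It suffices to solve it over the set of states with the two tolerances doubled, which takes polynomial time and changes only constants. The first solution found gives

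$$\hat\rho_{\rm leaf}=\sum_j\hat w_j\bigotimes_i\big(M_i+u_i(\hat h_j+\hat e_j)\big).$$

**Algorithm 1: MISO**

1. Given $N_0$, draw $\iota$ uniformly from $[100k]$ and set $N=N_0\Gamma^\iota$. The constant $\Gamma$ is specified in Appendix C.
2. At each unprocessed node, count the routed copies and drop the node if there are too few.
3. Compute $M$, $\mathcal L$ and $\mathcal T$. *(Phase A)*
4. Split the node if a gap exists. Otherwise solve (4). *(Phase B)*
5. Return $\sum_{\rm leaves}\hat W\hat\rho_{\rm leaf}$, normalized to trace one.

If a step fails, or more than $2k-1$ nodes appear, return any product state.

*Remark 1.* Sorting tensor entries by how many indices leave an estimated subspace, and neglecting those with several, is a technique of Shi, Shen and Sidiropoulos [10]. He and Cheng [8] use moments with one missed direction for Gaussian mixtures. Here the technique is applied in a non-Euclidean norm, to moments over disjoint sites, and to non-commuting states.

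## IV. Theoretical Analysis

We first state the inequality that converts moments into trace norm. It applies to any full-rank product reference with $\lambda_1\gtrsim1$ at every site.

**Theorem 1.** *Let $K=2k$. Let $\sigma_1,\dots,\sigma_K$ be product states whose displacements satisfy $\|y_j\|\le R$, where $R\ge1$. For $c\in\mathbb R^K$, let*

$$\mu=\max_{0\le s<K}\ \sup_{v_1,\dots,v_s}\Big|\sum_jc_j\prod_{t=1}^s\langle v_t,y_j\rangle\Big|,$$

*where the $v_t\in\mathcal V$ are supported on pairwise disjoint sets of sites. Then*

$$\Big\|\sum_jc_j\sigma_j\Big\|_1\lesssim R^{2K-2}\mu .$$

The bound has no additive error, so it remains valid under arbitrary cancellation between components. It leads to the following guarantee.

**Theorem 2.** *For $N_0\ge n$, MISO uses $O(N_0)$ copies in at most $2k(q+3)$ rounds and runs in time $N_0^{O(k^2q^2)}$. With probability at least $0.9$, it returns a mixture of at most $k$ product states with*

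$$\|\hat\rho-\rho\|_1\lesssim(\log N_0)^{6k-2}\sqrt{n/N_0}.$$

The rate comes from the two phases together. Phase A leaves each component with an error $e_j$ whose weighted square is $O(\delta)$. Terms with two or more tails are therefore already of order $\delta$. Terms with one tail form vectors of dimension $O(n)$, which can be estimated to the same order.

**Corollary 1.** *For fixed $k$ and $q$, mixtures of $k$ product states are properly learnable in time $\mathrm{poly}(n/\varepsilon)$ from*

$$O\big(n\varepsilon^{-2}\log^{12k}(n/\varepsilon)\big)$$

*copies, for $\varepsilon\le1/2$, using single-site measurements.*

This follows by taking $N_0$ to be a sufficiently large constant multiple of $n\varepsilon^{-2}\log^{12k}(n/\varepsilon)$. The next result shows that the rate is nearly optimal and that the adaptive rounds are necessary.

**Theorem 3.** *Let $k=1$, $q=2$ and $\varepsilon\le1/40$.*

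*(a) Every learner needs $\Omega(n/\varepsilon^2)$ copies, even with joint measurements on all copies.*

*(b) Suppose each copy is measured with a tensor product of finite single-qubit POVMs, all chosen before any outcome is seen. Then $\Omega\big(n^2/(\varepsilon^2\log(n/\varepsilon))\big)$ copies are needed.*

In particular, no classical mixture learner applied to the outcomes of a fixed local measurement can yield Corollary 1.

## V. Conclusions

Mixtures of a fixed number of product states can be learned in polynomial time at the optimal copy complexity, up to logarithmic factors. No separation or weight condition is required. Adaptive single-site measurements attain this rate, whereas non-adaptive ones cannot.

## References

[1] J. Feldman, R. O'Donnell, and R. Servedio, "Learning mixtures of product distributions over discrete domains," *SIAM J. Comput.*, 2008.

[2] S. Chen and A. Moitra, "Beyond the low-degree algorithm: Mixtures of subcubes and their applications," *STOC*, 2019.

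[3] S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. Schulman, "Identification of mixtures of discrete product distributions in near-optimal sample and time complexity," *COLT*, 2024.

[4] C. Bădescu and R. O'Donnell, "Improved quantum data analysis," *STOC*, 2021.

[5] A. Bakshi et al., "Learning the closest product state," *STOC*, 2025.

[6] A. Arulandhu, I. Diakonikolas, D. Kane, and J. Li, "Agnostic product mixed state tomography via robust statistics," preprint, 2025.

[7] N. Doss, Y. Wu, P. Yang, and H. Zhou, "Optimal estimation of high-dimensional Gaussian location mixtures," *Ann. Statist.*, 2023.

[8] H. He and G. Cheng, "Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time," arXiv:2608.12701.

[9] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, 2008.

[10] C. Shi, C. Shen, and N. Sidiropoulos, "On high-dimensional and low-rank tensor bandits," arXiv:2305.03884.

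[11] J. Acharya, A. Jafarpour, A. Orlitsky, and A. Suresh, "Near-optimal-sample estimators for spherical Gaussian mixtures," arXiv:1402.4746.

[12] D. Mahler et al., "Adaptive quantum state tomography improves accuracy quadratically," *Phys. Rev. Lett.*, 2013.

[13] S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke, "When does adaptivity help for quantum state learning?" *FOCS*, 2023.

[14] S. Flammia and R. O'Donnell, "Quantum chi-squared tomography and mutual information testing," *Quantum*, 2024.

[15] K. He, D. Myrisiotis, J. Nie, and Z. Wan, "Approximating the trace distance between product quantum states," arXiv:2608.01841.

[16] M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé, and A. Winter, "Learning finitely correlated states: Stability of the spectral reconstruction," preprint, 2023.

[17] J. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

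## Appendix A: Related Works

**Classical mixtures.** Guessing a few well-conditioned rows of the parameter matrix, as in Phase A, goes back to [1], [2]. Chen and Moitra [2] also show that moments of order $2k$ robustly determine a classical mixture, with a loss depending on $n$. Lemma 1 is an operator form of this principle, and Theorem 1 replaces the dependence on $n$ by a dependence on the radius. Parameter identification under separation is studied in [3].

**Gaussian mixtures.** Spectral splitting followed by a grid search appears in [11]. A dimension-free moment comparison is proved in [7] and used in [8] to reach the optimal rate efficiently.

**Tomography.** Adapting the measurement basis to resolve small eigenvalues, and the quadratic cost of not doing so, are known for a single system [12]–[14]. Our reference state and Theorem 3(b) use these ideas. Norms related to (1) describe distances between individual product distributions or states in [6], [15]. Spectral reconstruction [16] covers broader families of states, with guarantees that depend on singular-value conditions.

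## Appendix B: Moment Comparison: Proof of Theorem 1

**Lemma 1.** *Let $\Delta=\sum_{j=1}^KG_j\otimes\sigma_{j,1}\otimes\cdots\otimes\sigma_{j,b}$, where the $\sigma_{j,t}$ are states and the $G_j$ are operators. For $T\subseteq[b]$, let $\Delta_T=\sum_jG_j\otimes\sigma_{j,T}$. Then*

$$\|\Delta\|_1\le(2b+1)^{K-1}\max_{|T|<K}\|\Delta_T\|_1 .$$

*Proof.* We induct on $K$; the case $K=1$ is an equality. Telescoping $\sigma_j-\sigma_1$ gives, up to the order of tensor factors,

$$\Delta=\Delta_\emptyset\otimes\sigma_1+\sum_{t=1}^b\sigma_{1,<t}\otimes\sum_{j\ge2}\big[G_j\otimes(\sigma_{j,t}-\sigma_{1,t})\big]\otimes\sigma_{j,>t}.$$

Each inner sum has $K-1$ terms, with the brackets as coefficients. Its marginal on $T\subseteq\{t+1,\dots,b\}$ is $\Delta_{T\cup\{t\}}-\sigma_{1,t}\otimes\Delta_T$. For $|T|<K-1$, this has norm at most twice the stated maximum. The induction hypothesis gives the factor $1+2b(2b+1)^{K-2}\le(2b+1)^{K-1}$. ∎

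**Lemma 2.** *Let $\mathcal D_B(y)=\sum_{i\in B}u_i(y)\otimes M_{B\setminus\{i\}}$. Then $\|\mathcal D_B(y)\|_1\le C_5\|y\|$.*

*Proof.* The triangle inequality gives $\|\mathcal D_B(y)\|_1\lesssim|y|_1$. By (1), it remains to prove the bound with $|y/\sqrt m|_2$.

Write $u=u_i(y)$ in the eigenbasis of $M_i$. For $a\ge2$, we have $u_{aa}=y_\alpha/\gamma$ for a coordinate with $m_\alpha=\gamma\lambda_a$. Also $u_{11}=-\sum_{a\ge2}u_{aa}$ and $\lambda_1\gtrsim1$. The real and imaginary parts of an off-diagonal $u_{ab}$ have the form $\pm(y_\alpha/\gamma-(u_{aa}+u_{bb})/2)$, with $m_\alpha=\gamma(\lambda_a+\lambda_b)/2$. Hence

$$\sum_{a,b}\frac{2|u_{ab}|^2}{\lambda_a+\lambda_b}\lesssim\sum_{\alpha\text{ at site }i}\frac{y_\alpha^2}{m_\alpha}.\tag{5}$$

Define the Hermitian operator $X_i$ by $(X_i)_{ab}=2u_{ab}/(\lambda_a+\lambda_b)$. Then $u=(M_iX_i+X_iM_i)/2$ and $\operatorname{tr}M_iX_i=0$, and $\operatorname{tr}M_iX_i^2$ is the left side of (5). With $X=\sum_{i\in B}X_i$, we have $\mathcal D_B(y)=(M_BX+XM_B)/2$. Cauchy–Schwarz gives

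$$\|\mathcal D_B(y)\|_1^2\le\operatorname{tr}(M_BX^2)=\sum_{i\in B}\operatorname{tr}M_iX_i^2\lesssim|y/\sqrt m|_2^2.\qquad∎$$

*Proof of Theorem 1.* Put $\kappa=1/(2eC_5K)$, $\Delta=\sum_jc_j\sigma_j$, and $\Phi(\mathbf v)=\sum_jc_j\prod_t\langle v_t,y_j\rangle$.

**Step 1: reduction to a few parts.** Decompose $y_j=y_j'+y_j''$ optimally in (1). Give site $i$ the weight

$$\sum_j\sum_{\alpha\text{ at }i}\big(|y'_{j\alpha}|+(y''_{j\alpha})^2/m_\alpha\big).$$

The total weight is at most $2KR^2$. Put $\omega=(\kappa/2K)^2$. Make each site of weight above $\omega/2$ a singleton part, and call it *large*. Group the other sites greedily into parts of weight at most $\omega$, all but one of weight above $\omega/2$. On each such part, every $y_j$ has norm at most $\omega+\sqrt\omega\le\kappa/K$.

There are $O(R^2)$ parts. By Lemma 1, it suffices to show $\|\Delta_U\|_1\lesssim\mu$ whenever $U$ is a union of fewer than $K$ parts.

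**Step 2: moments of every order.** Let $v_1,\dots,v_s\in\mathcal V$ be supported on disjoint subsets of $U$. Set $\kappa_t=K$ if the support of $v_t$ contains a large site, and $\kappa_t=\kappa$ otherwise. A displacement has $\ell_1$ norm at most one on each site, so $|\langle v_t,y_j\rangle|\le\kappa_t$. Fewer than $K$ of the $\kappa_t$ equal $K$.

Consider the product distributions on $\{\pm1\}^s$ with means $\langle v_t,y_j\rangle/\kappa_t$, combined with coefficients $c_j$. By Fourier expansion, every marginal on fewer than $K$ bits has $\ell_1$ norm at most $(2/\kappa)^K\mu$. Apply Lemma 1 to these diagonal states and evaluate the parity of all $s$ bits:

$$|\Phi(\mathbf v)|\le(2s+1)^K(2/\kappa)^K\mu\prod_t\kappa_t\lesssim(2s+1)^K\kappa^s\mu.\tag{6}$$

**Step 3: decoupling.** Expanding $\bigotimes_{i\in U}(M_i+u_i(y_j))$ gives $\Delta_U=\sum_{s\ge0}\Delta^{(s)}$, where

$$\Delta^{(s)}=\sum_jc_j\sum_{S\subseteq U,\,|S|=s}\ \bigotimes_{i\in S}u_i(y_j)\otimes M_{U\setminus S}.$$

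Clearly $\|\Delta^{(0)}\|_1\le\mu$. For $s\ge1$, color the sites of $U$ independently and uniformly with $s$ colors, with classes $U_1,\dots,U_s$. A given $s$-set receives distinct colors with probability $s!/s^s\ge e^{-s}$. Therefore

$$\Delta^{(s)}=\frac{s^s}{s!}\,\mathbb E\sum_jc_j\bigotimes_{t=1}^s\mathcal D_{U_t}(y_j).$$

The restrictions of the $y_j$ to $U_t$ span a space of dimension at most $K$. Auerbach's lemma and Hahn–Banach give at most $K$ unit vectors $f_{tl}$ and tests $v_{tl}\in\mathcal V(U_t)$ such that

$$y_j|_{U_t}=\sum_l\langle v_{tl},y_j\rangle f_{tl}\quad\text{for all }j.$$

Substitute this into the tensor product. Lemma 2 and (6) give

$$\|\Delta^{(s)}\|_1\lesssim(eC_5K\kappa)^s(2s+1)^K\mu=2^{-s}(2s+1)^K\mu .$$

Summing over $s$ proves $\|\Delta_U\|_1\lesssim\mu$. ∎

## Appendix C: Upper Bound Analysis: Proof of Theorem 2

We may assume that $N_0$ exceeds a large constant, since otherwise the bound is trivial. "W.h.p." means with failure probability at most $N^{-a}$, where the constant $a$ can be made as large as needed. All union bounds involve $N^{O(1)}$ events, with an exponent independent of $a$.

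**Very small weights.** At most $b_0=2k(q+3)$ batches are used. Let $\Gamma$ be an integer larger than the ratio of the endpoints of

$$\big[\,1/(100kb_0),\ 4\ln(200k^2)\,\big].$$

Each $N\pi_j$ lies in this interval for at most one value of $\iota$. So with probability at least $0.99$, none does. Labels below the interval then never occur, except with probability $0.01$. Removing them changes $\rho$ by $O(1/N)$. We henceforth assume $N\pi_j>4\ln(200k^2)$ for all $j$.

**Routing invariant.** Each node has a nonempty label set $J$, and w.h.p. a fresh copy reaches it exactly when its label lies in $J$. This holds at the root and is preserved by Lemma 4. We may therefore analyze the samples selected by their labels, which agree w.h.p. with those selected by routing.

These samples are independent draws from $\rho_J=\sum_{j\in J}w_j\rho_j$, where $W=\sum_{j\in J}\pi_j$ and $w_j=\pi_j/W$. Chernoff bounds give the following w.h.p.:

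- $|\hat W-W|\lesssim\sqrt{L/N}$;
- a dropped node has $W\lesssim nL^2/N$;
- a retained node has $N'\ge WN/4$ and receives enough copies in each batch.

Furthermore, except with probability $2k^2/(200k^2)=0.01$, every label of every retained node occurs in its test batch.

Fix a retained node. Write $p_j=p(\rho_j)$, $y_j=p_j-m$ and $\bar p=\sum_jw_jp_j$. Note that $\delta\le C_0^{-1/2}$ is as small a constant as we need.

**Lemma 3.** *W.h.p., $\lambda_1\gtrsim1$ at every site, $m_\alpha\gtrsim1/n$, $\bar p_\alpha\lesssim m_\alpha$, and $\|\bar p-m\|\lesssim1$.*

*Proof.* Let $\varrho$ be the marginal of $\rho_J$ at one site. Let $\varrho_a$ be its compression to $H_a$, with trace $\tau_a$. Each click probability in batch $a$ is at most $\tau_a$. Bernstein's inequality and $N'\ge C_0nL^2$ give

$$\|Z_a-\varrho_a\|_{\rm op}\le\frac1{2q}\sqrt{\frac{\tau_a+1/n}{n}}\le\frac{\tau_a+1/n}{2q}.$$

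The top eigenvalue of $\varrho_a$ is at least $\tau_a/q$, so $\ell_a\ge(\tau_a+1/n)/(2q)$. In particular $\ell_1\gtrsim1$.

For $b\ge a$, the vector $\phi_b$ lies in $H_a$, and $\phi_a$ is an eigenvector of $Z_a$. Thus $|\varrho_{ab}-\ell_a\mathbf 1_{a=b}|\lesssim\sqrt{\ell_a/n}$. It follows that $\sum_a\ell_a=1+O(n^{-1/2})$, and this sum is bounded below by a constant. After normalization,

$$|\varrho_{ab}-\lambda_a\mathbf 1_{a=b}|\lesssim\sqrt{(\lambda_a+\lambda_b)/n},\qquad\lambda_a\gtrsim1/n .$$

Hence $|\bar p_\alpha-m_\alpha|\lesssim\sqrt{m_\alpha/n}\lesssim m_\alpha$. The last claim follows from (1). ∎

**Lemma 4.** *W.h.p., a split divides $J$ into two nonempty sets that satisfy the routing invariant. If there is no split, then*

$$\langle v^2,p_j\rangle\lesssim L,\qquad|\langle v,y_j\rangle|\lesssim L\qquad(v\in\mathcal T,\ j\in J).\tag{7}$$

*Proof.* Under label $j$, the sum $\langle v,x\rangle$ has independent site terms in $[-1,1]$ and variance at most $\langle v^2,p_j\rangle$. Bernstein's inequality gives, w.h.p.,

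$$|\langle v,x-p_j\rangle|\le\sqrt{2C_1L\langle v^2,p_j\rangle}+2C_1L.\tag{8}$$

Apply this to $v^2$ and use $v^4\le v^2$. The statistic $\sqrt{\langle v^2,x\rangle}$ then lies within $\theta_1$ of its center $\sqrt{\langle v^2,p_j\rangle}$.

Every label has a sample in the test batch. If a gap exceeds $4\theta_1$, every center is more than $\theta_1$ from its midpoint, and each side contains a center. Future copies are thus routed by label w.h.p.

If there is no such gap, all centers are within $6k\theta_1$ of one another. The smallest is $O(1)$, since $\langle v^2,\bar p\rangle\lesssim1$. This proves the first bound in (7).

By (8), $\langle v,x\rangle$ now lies within $\theta_2$ of $\langle v,p_j\rangle$. The same argument applies to the second check. If it finds no gap, the numbers $\langle v,y_j\rangle$ differ by $O(L)$, and their weighted average is $\langle v,\bar p-m\rangle=O(1)$. ∎

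The next two lemmas assume (7). Whether it holds for $v_0$ is determined before the subspace batch is drawn. Whether it holds for all of $\mathcal T$ is determined before the test batch is drawn. These assumptions therefore do not affect the sampling laws.

Under (7), a sample satisfies, w.h.p.,

$$|z|_2^2\le\langle v_0^2,x\rangle/m_0+n\lesssim nL,\qquad|\langle v,x-m\rangle|\lesssim L\quad(v\in\mathcal T).\tag{9}$$

All random quantities below are bounded by $N^{O(1)}$. Setting them to zero when the relevant bound in (9) fails changes their means by at most $1/N$. We use this truncation without further comment.

**Lemma 5.** *If (7) holds for $v_0$, then w.h.p. some $V^*\in\mathcal L$ admits decompositions*

$$y_j=h_j+e_j,\qquad h_j\in V^*,\qquad w_j\|e_j\|^2\lesssim\delta\qquad(j\in J).$$

*Proof.* Put $\zeta_j=y_j/\sqrt m$ and $\Lambda=\sum_jw_j\zeta_j\zeta_j^\top=AA^\top$, where $A$ has $k$ columns. Then $\Sigma:=\mathbb Ezz^\top=\Lambda+G$, with $G\succeq0$ block diagonal. Since $\Sigma_{\alpha\alpha}\le(\bar p_\alpha+m_\alpha^2)/m_\alpha\lesssim1$, both $\|G\|_{\rm op}$ and the rows of $A$ are $O(1)$.

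Matrix Bernstein [17] states that, for i.i.d. vectors with squared length at most $\beta$ and second moment at most $I$, the empirical second moment has operator-norm error $O(\sqrt{\beta t/N'}+\beta t/N')$ with probability $1-2De^{-t}$. Apply it to $(\Sigma+I)^{-1/2}z$, with $\beta\lesssim nL$ and $t\asymp L$:

$$\pm(\hat\Sigma-\Sigma)\preceq O(\delta)(\Sigma+I).\tag{10}$$

In particular, every entry of $\hat\Sigma-\Sigma$ is $O(\delta)$.

Choose the index set in step 1 of Phase A to be a row basis of $A$ of maximum volume. By Cramer's rule, every row is a combination of these basis rows with coefficients in $[-1,1]$. Consider the guess in which each enumerated row is within $\delta$ of the truth.

For a remaining coordinate $\alpha$ and a basis index $l$, the sites differ, so $\Sigma_{\alpha l}=\langle A_\alpha,A_l\rangle$. The true coefficients therefore achieve objective $O(\delta)$ in step 2. Let $\tilde A_\alpha$ combine the true basis rows with the coefficients that the algorithm selects. Then

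$$|\tilde A_\alpha-\hat A_\alpha|_2\lesssim\delta,\qquad|\langle\tilde A_\alpha-A_\alpha,A_l\rangle|\lesssim\delta .$$

For two such coordinates,

$$\langle A_\alpha,A_{\alpha'}\rangle-\langle\tilde A_\alpha,\tilde A_{\alpha'}\rangle=\langle A_\alpha-\tilde A_\alpha,A_{\alpha'}\rangle+\langle\tilde A_\alpha,A_{\alpha'}-\tilde A_{\alpha'}\rangle=O(\delta),$$

because $A_{\alpha'}$ and $\tilde A_\alpha$ are bounded combinations of basis rows. So every diagonal block of $\hat A\hat A^\top$ is within $O(\delta)$ of that of $\Lambda$.

Together with (10), and since $\delta$ is small,

$$\tfrac12\Lambda-O(\delta)I\preceq\hat\Lambda\preceq\tfrac32\Lambda+O(\delta)I .$$

The upper bound shows that all eigenvalues of $\hat\Lambda$ after the first $k$ are at most $O(\delta)$. The lower bound then gives $\xi^\top\Lambda\xi\lesssim\delta$ for every unit $\xi$ orthogonal to the top eigenvectors. Hence $w_j$ times the squared distance from $\zeta_j$ to their span is $O(\delta)$. Rescale by $\sqrt m$ and apply (1). ∎

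At a leaf, (3), (7) and Lemma 5 give

$$\|h_j\|+\|y_j\|\lesssim L+\|e_j\|.\tag{11}$$

Call $j$ *heavy* if $w_j\ge\delta$. Heavy components have $\|e_j\|\lesssim1$ and $\|y_j\|\lesssim L$. Define

$$\Phi^{\rm hv}(\mathbf v)=\sum_{j\text{ heavy}}w_j\prod_t\langle v_t,y_j\rangle,\qquad\eta=L^{2k-1}\delta .$$

**Lemma 6.** *Under (7) and the conclusion of Lemma 5, w.h.p. $|\Phi^{\rm emp}(\mathbf v)-\Phi^{\rm hv}(\mathbf v)|\lesssim\eta$ for every tested $\mathbf v$.*

*Proof.* Fix the $s-1$ head arguments; there are $N^{O(1)}$ choices. Multiply $z$ by the product of their statistics $\langle v_t,x-m\rangle$. By (9), this vector has length $O(L^{s-1}\sqrt{nL})$.

The mean of $N'$ i.i.d. vectors of length at most $\beta$ deviates by $O(\beta\sqrt{L/N'})$ w.h.p., by a variance calculation and McDiarmid's inequality. The deviation here is $O(L^{s-1}\delta)$. Since $|\sqrt m\,v|_2\le1$ for $v\in\mathcal V$, this controls every value of the free argument at once.

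The arguments occupy disjoint sites, so the expected moment is $\sum_{j\in J}w_j\prod_t\langle v_t,y_j\rangle$. By (7) and (11), a component with $w_j<\delta$ contributes at most

$$O(L^{s-1})\,w_j\|y_j\|\lesssim L^{s-1}\big(L\delta+\sqrt{w_j\delta}\big)\lesssim\eta.\qquad∎$$

**Lemma 7.** *At a leaf where the preceding conclusions hold, (4) is feasible for some $k'\le|J|$. Every solution, for any enumerated choice, satisfies*

$$\|\hat\rho_{\rm leaf}-\rho_J\|_1\lesssim L^{6k-3}\delta .$$

*Proof.* Every enumerated $\hat h_j$ has norm $O(L)$ by (3). The constraint $\hat w_j\|\hat e_j\|^2\le C_3\delta$ and $\hat w_j\ge\delta$ give $\|\hat e_j\|\lesssim1$. Each term of $\hat\Phi-\Phi^{\rm lin}$ contains at least two factors $\langle v_t,\hat e_j\rangle$. Under that constraint, therefore,

$$|\hat\Phi(\mathbf v)-\Phi^{\rm lin}(\mathbf v)|\lesssim\eta\qquad(v_t\in\mathcal V,\ s<2k).\tag{12}$$

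**Feasibility.** Take $V=V^*$ and keep the heavy components. Round $w_j$ down to a multiple of $\delta$, round $h_j$ to the grid, and set $\hat e_j=y_j-\hat h_j$. The grid error is $O(\sqrt\delta)$ by (3). The first line of (4) thus holds for large $C_3$. Rounding the weights changes the moments by $O(\eta)$. Lemma 6 and (12) give the second line for large $C_4$.

**Accuracy.** Consider any solution, with subspace $V$, and put $\Psi=\Phi^{\rm hv}-\hat\Phi$. By (4), (12) and Lemma 6, $|\Psi|\lesssim\eta$ on tested tuples. The order-zero moment is $O(\delta)$.

Now let $v_1,\dots,v_s\in\mathcal V$ have disjoint site supports, with $s<2k$. Every monomial in their entries involves $s$ distinct sites. The independence of $\mathcal H$ gives

$$\Psi(v_1,\dots,v_s)=k_2^{\,s}\ \mathbb E_{g\in\mathcal H}\,\Psi\big(v_1|_{g^{-1}(1)},\dots,v_s|_{g^{-1}(s)}\big).$$

Fix $g$ and expand each argument by (2), using the pair $(V,V^*)$. This produces a constant number of terms with bounded coefficients.

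A term with at most one tail is a bounded multiple of $\Psi$ at a tested tuple, so it is $O(\eta)$. A tail annihilates both $h_j$ and $\hat h_j$. A term with at least two tails is therefore at most

$$O(L^{s-2})\Big(\sum_{j\text{ heavy}}w_j\|e_j\|^2+\sum_j\hat w_j\|\hat e_j\|^2\Big)\lesssim\eta .$$

Apply Theorem 1 to the heavy true components and the fitted components, padding with zero coefficients if needed. Here $R\lesssim L$ and $\mu\lesssim\eta$, so their difference has trace norm $O(L^{4k-2}\eta)$. The remaining true components have total weight at most $k\delta$. ∎

*Proof of Theorem 2.* All the events above hold together with probability at least $0.9$. The label sets of the terminal nodes partition the labels, so the tree has at most $2k-1$ nodes. Each leaf tries $k'$ in increasing order, so the output has at most $k$ components.

By Lemma 7 and $N'\ge WN/4$, a leaf contributes error

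$$O\Big(WL^{6k-2}\sqrt{n/N'}+\sqrt{L/N}\Big)\lesssim L^{6k-2}\sqrt{n/N}.$$

A dropped node contributes $O(nL^2/N)$, which obeys the same bound. Normalization at most doubles the error, and $N\asymp N_0$.

Each node uses at most $q+3$ batches. Since $\delta\ge N^{-1/2}$, all lists, grids and convex programs have size $N^{O(k^2q^2)}$. ∎

## Appendix D: Lower Bound Analysis: Proof of Theorem 3

Here $N$ denotes the total number of copies. Both parts use Assouad's method with product states $\rho^\tau$, for uniform $\tau\in\{0,1\}^n$. We arrange two properties:

1. If $\|\rho^\tau-\rho^{\tau'}\|_1\le2\varepsilon$, then $\tau$ and $\tau'$ differ in at most $n/5$ positions.
2. Every guess of a bit $\tau_i$ is wrong with probability at least $0.4$.

Given a successful learner, round its output to the nearest $\rho^{\hat\tau}$. By the first property, the expected Hamming error is at most $0.2n+0.1n$. This contradicts the second.

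**(a)** At each site, encode $\tau_i$ by one of two pure states with squared overlap $1-\beta$, where $\beta=10\varepsilon^2/n$. At Hamming distance $h$, the trace norm of the difference is

$$2\sqrt{1-(1-\beta)^h}\ge\sqrt{2h\beta}.$$

This gives the first property. The other sites are independent of $\tau_i$, and the two $N$-copy states of site $i$ differ by at most $2\sqrt{N\beta}$ in trace norm. Helstrom's bound gives the second property when $N\le n/(250\varepsilon^2)$.

**(b)** Put $\lambda=20\varepsilon/n$, so that $n\lambda\le1/2$ and $\lambda\le1/4$. Draw independent uniform unit vectors $b_i\in\mathbb R^3$. Give site $i$ the Bloch vector $(1-2\lambda\tau_i)b_i$. The $b_i$ are revealed after all measurements.

Given the $b_i$, all $\rho^\tau$ share an eigenbasis. The string with a single excitation at $i$ has probability zero if $\tau_i=0$, and at least $\lambda/2$ otherwise. States at Hamming distance $h$ therefore differ by at least $h\lambda/2$ in trace norm. This gives the first property.

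Fix the learner's randomness and refine each POVM into rank-one effects. Consider an effect with trace $\omega$ and Bloch direction $a$. Its probabilities under $\tau_i=0$ and $\tau_i=1$ are

$$\frac{\omega(1+t)}2\quad\text{and}\quad\frac{\omega(1+(1-2\lambda)t)}2,$$

where $t=\langle a,b_i\rangle$ is uniform on $[-1,1]$. The traces of the effects sum to two. Bounding relative entropy by $\chi^2$, one measurement contributes on average at most

$$4\lambda^2\,\mathbb E\frac1{1+(1-2\lambda)t}\le4\lambda^2\ln(1/\lambda).$$

By Pinsker's and Jensen's inequalities, the expected total variation between the two outcome laws at site $i$ is at most $\sqrt{2N\lambda^2\ln(1/\lambda)}$. The measurements are non-adaptive, so the other sites carry no information about $\tau_i$. The second property follows when $N\le1/(50\lambda^2\ln(1/\lambda))$. ∎

## Appendix E: Discussion and Future Directions

**Growing $k$ and $q$.** The result is near-optimal in $n$ and $\varepsilon$ for fixed $k,q$. Its constants and logarithmic exponent grow with $k$, and no optimality in $k$ or $q$ is claimed. An efficient learner using $\mathrm{poly}(k,q)\,n/\varepsilon^2$ copies remains open.

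**Misspecified states.** The analysis assumes that $\rho$ is exactly a mixture of $k$ product states. Theorem 1 is deterministic and could also serve an agnostic learner. Such a learner would need robust versions of the reference state, the splitting rule and the moment estimates.
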